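# The Limits of Alpha Screening

Claude

*Autonomous unpublished manuscript*

**Abstract**

Funds with negative alpha make multiple tests for skill conservative. Giglio, Liao and Xiu recover some power by screening such funds out. We determine how much any method can recover. Power is the number of true discoveries divided by the number of funds $N$, and the benchmark is an oracle that knows the distribution of standardized alphas. We assume a known number of pervasive latent factors, independent alphas with a common mean, serially independent and weakly correlated errors satisfying moment conditions, and $(\log N)^{12}\le T=o(N/\log N)$ periods.

Suppose that the false discovery proportion must stay below its nominal level with probability tending to one, and that every positive alpha is at least $A\log\log N/\sqrt{\log N}$ standard errors. If $A>1$, a single procedure matches the oracle. If $A<1$, there are Gaussian populations in which the oracle finds every skilled fund, while any valid procedure finds a vanishing fraction. If only asymptotic control of the false discovery rate is required, the critical order is $1/\sqrt{\log N}$ standard errors. For a fixed, regular distribution of standardized alphas with tails heavier than Gaussian, controlling the false discovery proportion costs exactly $(\kappa+o(1))/\sqrt{\log N}$ in power, for an explicit $\kappa$.

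**Key words:** Alpha Testing, Multiple Testing, Screening, Latent Factors, Deconvolution, Lower Bounds

## 1 Introduction

The hypothesis that a fund has no skill is an inequality. Its p-value is computed as if the fund's alpha were zero, although many alphas are negative. A multiple testing procedure therefore overstates how many funds look good by luck, and selects too few.

Giglio, Liao and Xiu (2018, 2021), hereinafter GLX, address this problem in a factor model with latent and nontradable factors. In the 2018 version, which we follow, they discard funds with t-statistics below $-\sqrt{\log\log N}$. They then apply the procedure of Benjamini and Hochberg (1995), hereinafter B-H, to the rest. Their Theorem 2 states that screening weakly increases power, and that alphas of larger order than $\sqrt{\log N/T}$ are detected. It leaves open how much more power is available.

An investor who knew the cross-sectional distribution of alphas could compute the expected number of lucky funds above every cutoff. We ask how close one can come to this oracle while remaining valid for every distribution. Power is measured as a fraction of all funds. Under Assumptions 1–3 below, which are modeled on those of GLX, we obtain three answers.

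First, suppose that each positive alpha is at least $\delta$ standard errors. The oracle can be matched with asymptotic control of the false discovery rate (FDR) if and only if $\delta\sqrt{\log N}\to\infty$. In return units, the critical order is $1/\sqrt{T\log N}$.

Second, require the realized false discovery proportion (FDP) to respect its bound with probability tending to one. There is then a sharp threshold at
$$\alpha_i=\sigma_i\,\frac{\log\log N}{\sqrt{T\log N}},$$
where $\sigma_i/\sqrt T$ is the standard error of the GLX estimator. If positive alphas exceed this value by a constant factor, the oracle can be matched. If they may fall short by a constant factor, there are populations in which all of its power is lost.

Third, suppose that standardized alphas have a fixed, regular distribution with tails heavier than Gaussian. Under FDP control, the best attainable power is the oracle's minus $(\kappa+o(1))/\sqrt{\log N}$, with $\kappa$ given in (A.1).

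The lower bounds hold even if errors are Gaussian and the factors, betas and risk premia are revealed. The procedure that attains them needs none of this information. It estimates the characteristic function of the alphas with a product over time periods, whose mean and variance depend only on two moments of the errors. This is why unknown, fund-specific error distributions do not change the constants.

The results have two limitations. They are informative only when a nonvanishing fraction of funds can be discovered, as in the hedge fund sample of GLX, and they do not say that one very small alpha can be told from zero. The asymptotics are also logarithmic, and our procedure is built to show that the bounds are attained. We have not tuned or simulated it.

This paper relates first to work on conservative p-values. Screening and conditioning appear in Hansen (2005), Zhao, Small and Su (2019), Tian and Ramdas (2019), and Ellis, Pecanka and Goeman (2020). Storey (2002) and Barras, Scaillet and Wermers (2010) estimate the number of nulls, and Gao and Roquain (2026) establish optimality results for such estimates. These corrections adjust a count of hypotheses. Section 3 shows that even the exact count can leave most of the power unused.

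Empirical Bayes methods aim at the oracle directly. See Sun and Cai (2007), Sun and McLain (2012), Gang and Banerjee (2023), and the recent preprint arXiv:2512.24588. We take the worst case over a confidence set of distributions, an idea used by Donoho (1988), Brennan, Vinayak and Jamieson (2020), and Ignatiadis and Wager (2022). The scale $1/\sqrt{\log N}$ is classical in Gaussian deconvolution (Carroll and Hall, 1988), and Jin (2008) uses Fourier methods to count non-null effects. To our knowledge, the thresholds above, the constant $\kappa$, and their attainment in a non-Gaussian factor model are new.

Several tools are borrowed. The product is the device of McLeish (1974), and its use here resembles the moment estimators of Tian, Kong and Valiant (2017). Sample splitting and orthogonal scores follow Chernozhukov et al. (2018), and the factor portfolios are in the spirit of Fan and Liao (2022). Our constants come from Beurling's extremal function (Vaaler, 1985) and from approximation of a step function outside a gap (Eremenko and Yuditskii, 2007).

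Section 2 presents the framework and the procedure. Section 3 gives an example, and Section 4 concludes. The appendix contains the formal statements and proofs.

## 2 Methodology

### 2.1 Model Setup

The $N\times1$ vector of excess returns satisfies
$$r_t=\alpha+\beta(\lambda+v_t)+u_t,\qquad t=1,\dots,T. \tag{1}$$
Here $v_t$ contains $K$ centered latent factors with covariance matrix $\Sigma_f$, and $\lambda$ contains their risk premia. We test $\mathbb H_0^i:\alpha_i\le0$ for each $i\le N$. Define
$$m_t=1-v_t'\Sigma_f^{-1}\lambda,\qquad \sigma_i^2=\mathbb E\,m_t^2u_{it}^2,\qquad \mu_i=\sqrt T\alpha_i/\sigma_i .$$
Thus $\mu_i$ is alpha measured in GLX standard errors. As in GLX, alphas are random. Let $G$ be the average of the distributions of $\mu_1,\dots,\mu_N$. It may depend on $N$ unless we call it fixed.

We write $\ell=\log N$ and $\iota=\sqrt{-1}$. The standard normal density and distribution function are $\phi$ and $\Phi$, and $\mathbb D_x$ is the unit point mass at $x$.

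### 2.2 Error Control and the Oracle

Suppose a procedure selects $\mathcal R$ funds, of which $\mathcal F$ have $\alpha_i\le0$. Set
$$\mathrm{FDP}=\frac{\mathcal F}{\max\{\mathcal R,1\}},\qquad \mathcal Y=\frac{\mathcal R-\mathcal F}{N}.$$
We call $\mathcal Y$ the *yield*. Fix $\tau\in(0,1)$ and a class of models. A procedure *controls the FDR* if $\limsup\mathbb E(\mathrm{FDP})\le\tau$ along every sequence in the class. It *controls the FDP* if $\mathbb P(\mathrm{FDP}>\tau)\to0$ along every such sequence. The first is the criterion of GLX, and the second implies it.

If the test statistics are $\mathcal N(\mu_i,1)$, the expected fractions of funds falsely and correctly selected at cutoff $c$ are
$$V(c)=\int_{\mu\le0}\Phi(\mu-c)\,dG(\mu),\qquad S(c)=\int_{\mu>0}\Phi(\mu-c)\,dG(\mu).$$
Put $R=V+S$, and call $c$ *feasible* if $V(c)\le\tau R(c)$. The oracle yield is
$$\Pi(G)=\sup\{S(c):c\text{ is feasible}\}, \tag{2}$$
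with $\sup\emptyset=0$. A procedure *matches the oracle* on a class if $\mathcal Y\ge\Pi(G)-o_P(1)$ along every sequence in that class.

### 2.3 Constructing the Test Statistics

Split the sample into two blocks of length $T_0=\lceil T/\ell\rceil$ and a third of length $n=T-2T_0$.

**Algorithm 1** (Test statistics).

S1. Remove the row and column means from the $N\times T_0$ matrix of returns in block 1. Let $P$ contain its $K$ leading left singular vectors. Put $x_t=P'r_t/\sqrt N$ and $X_t=(1,x_t')'$.

S2. In block 2, regress $r_{it}$ on $X_t$. Let $\tilde\theta_i$ be the coefficient vector and $\tilde\alpha_i$ its first entry. With sums over this block, set
$$\tilde Q=\frac1{T_0}\sum_tX_tX_t',\qquad \tilde w=\tilde Q^{-1}(1,0,\dots,0)',\qquad \tilde\sigma_i^2=\frac1{T_0}\sum_t(\tilde w'X_t)^2(r_{it}-X_t'\tilde\theta_i)^2.$$

S3. In block 3, set $\psi_{it}=(\tilde w'X_t)(r_{it}-X_t'\tilde\theta_i)/\tilde\sigma_i$ and $\tilde\mu_i=\sqrt n\,\tilde\alpha_i/\tilde\sigma_i$. With $t$ ranging over this block, compute
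$$z_i=\tilde\mu_i+\frac1{\sqrt n}\sum_t\psi_{it},\qquad \widehat\varphi(\omega)=\frac1N\sum_{i=1}^Ne^{\iota\omega\tilde\mu_i}\prod_t\Big(1+\frac{\iota\omega\psi_{it}}{\sqrt n}\Big). \tag{3}$$

The statistic $z_i$ plays the role of the GLX t-statistic, and $\widehat\varphi$ estimates the characteristic function of the standardized alphas. The usual estimator, $e^{\omega^2/2}N^{-1}\sum_ie^{\iota\omega z_i}$, multiplies any departure from normality by nearly $\sqrt N$ at the frequencies we need. The product in (3) does not rely on a normal approximation.

### 2.4 Choosing the Cutoff

Let $\Omega=\sqrt\ell-1$. Choose any sequence $\Delta$ such that
$$\sqrt{T/N}+\ell^{-2}=o(\Delta),\qquad \Delta=o(\ell^{-1/2}). \tag{4}$$
This margin covers the error in estimated risk premia. It exists precisely under the GLX condition $T\log N=o(N)$.

Let $\mathcal J$ be the set of multiples of $1/\ell$ in $[-\sqrt{\log\ell},\log\ell]$. The lower endpoint is the GLX screening threshold. For a distribution $H$, write $\varphi_H(\omega)=\int e^{\iota\omega\mu}dH(\mu)$.

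**Algorithm 2** (Selection at level $\tau$).

S1. Form the set of probability distributions
$$\widehat{\mathcal C}=\Big\{H:\int_{-\Omega}^{\Omega}|\varphi_H(\omega)-\widehat\varphi(\omega)|^2d\omega\le\ell^{-2}\Big\}.$$

S2. For $c\in\mathcal J$, compute
$$\widehat V(c)=\sup_{H\in\widehat{\mathcal C}}\int_{\mu\le\Delta}\Phi(\mu-c)\,dH(\mu),\qquad \widehat R(c)=\frac1N\sum_i1\{z_i>c\}.$$

S3. Take the smallest $c\in\mathcal J$ with $\widehat V(c)+1/\ell\le\tau\widehat R(c)$, and select the funds with $z_i>c$.

We select no fund if a statistic is undefined, $\widehat{\mathcal C}$ is empty, or no cutoff qualifies. The optimization in S2 is a convex program.

## 3 A Numerical Example

Let $G=\mathcal N(0,1)$ and $\tau=5\%$, and suppose that the statistics are exactly $\mathcal N(\mu_i,1)$. The following figures are rounded population calculations.

Here $R(c)=\Phi(-c/\sqrt2)$ and $V=R^2/2$, so the oracle selects $10\%$ of all funds. The GLX screen removes a vanishing fraction of funds as $N$ grows. Its limiting cutoff therefore solves the B-H equation $\Phi(-c)=\tau R(c)$, and it selects $1.0\%$. Supplying B-H with the exact number of nulls raises this only to $2.2\%$.

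Much of the remaining gap cannot be closed at realistic sample sizes. Let $G^\dagger$ put mass proportional to $e^{-j^2/2}$ on each integer $j$. By Poisson summation, the densities of a test statistic under $G^\dagger$ and $G$ have ratio within $1.1\times10^{-4}$ of one. With 3,000 independent funds, the two samples are within $0.003$ in total variation.

Yet under $G^\dagger$, $40\%$ of alphas are exactly zero. The cutoff of the $G$-oracle then produces about $15\%$ false discoveries, and a cutoff that is safe under both distributions selects about $2.8\%$ of funds. Our lower bounds refine this construction.

## 4 Conclusion

Screening uses only part of the information in negative alphas. In the model studied here, the rest can be recovered down to a resolution of order $1/\sqrt{T\log N}$, and no further. FDP control adds a factor $\log\log N$ to this resolution. The corresponding question for a vanishing fraction of discoveries is outside the scope of our results.

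# Appendix

## A Asymptotic Theory

### A.1 Technical Assumptions

Limits are taken as $N\to\infty$. The constant $C$ does not depend on $N$.

**Assumption 1.** *The number of factors $K$ is fixed and known, $(\log N)^{12}\le T$, and $T\log N=o(N)$. The loadings are nonrandom, and $\|\lambda\|+\max_i\|\beta_i\|\le C$. The eigenvalues of $\Sigma_f$ and of $N^{-1}\sum_i(\beta_i-\bar\beta)(\beta_i-\bar\beta)'$ lie in $[1/C,C]$.*

**Assumption 2.** *The pairs $(v_t,u_t)$ are i.i.d., with $\mathbb Ev_t=0$, $\mathbb E(u_t|v_t)=0$, and $\max_i\sum_j|\mathbb E(u_{it}u_{jt}|v_t)|\le C$ almost surely. The alphas are mutually independent and independent of these pairs. They have a common mean and variances at most $C$.*

**Assumption 3.** *We have $\mathbb E\|v_t\|^8\le C$, $\mathbb E(b'u_t)^8\le C$ for every unit vector $b$, $\mathbb E\max_{i\le N,t\le T}u_{it}^8\le CT$, and $\min_i\sigma_i^2\ge1/C$.*

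The common mean separates alphas from risk premia. Our power of $\log N$ is larger than that of GLX, and our moment conditions differ from theirs. We have not optimized either.

The lower bounds use *Gaussian designs*. In these models $\lambda=0$, the entries of $v_t$ and $u_t$ are independent standard normals, and $\beta$ is a given matrix satisfying Assumption 1. The $\mu_i$ are i.i.d. from $G$, whose variance is bounded. Such models satisfy Assumptions 1–3. In the lower bounds, a procedure may be randomized and may know $\beta$, $\lambda$, $\sigma_i$ and all $v_t$.

### A.2 Main Theoretical Results

**Theorem 1.** *Under Assumptions 1–3, Algorithm 2 controls the FDP. If $G$ is fixed, its yield is at least $\Pi(G)-o_P(1)$.*

For a positive sequence $\delta=\delta_N$, let $\mathcal M(\delta)$ contain the models that satisfy Assumptions 1–3 and have $G((0,\delta))=0$. The gap places no restriction on nonpositive alphas.

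**Theorem 2.**

*(i) Some procedure controls the FDR and matches the oracle on $\mathcal M(\delta)$ if and only if $\delta\sqrt{\log N}\to\infty$. In that case, Algorithm 2 at level $\tau+1/(\min\{\delta,1\}\sqrt{\log N})$ does so.*

*(ii) Let $\delta=A\log\log N/\sqrt{\log N}$ with $A>1$. Then Algorithm 2 at level $\tau$ matches the oracle on $\mathcal M(\delta)$.*

*(iii) Let $\delta=A\log\log N/\sqrt{\log N}$ with $0<A<1$. There is a sequence of Gaussian designs in $\mathcal M(\delta)$ along which $\Pi(G)\to1-\tau$, and selecting every fund gives $\mathbb P(\mathrm{FDP}>\tau)\to0$. Along this sequence, every procedure that controls the FDP on the Gaussian designs in $\mathcal M(\delta)$ has $\mathcal Y=o_P(1)$.*

The last theorem needs no gap. Call a fixed $G$ *regular* if it has finite variance, $G((-\infty,0])>\tau$, and $G=p_0\mathbb D_0+g(\mu)d\mu$, where $p_0\ge0$ and $g$ is bounded, continuous and positive. Define
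$$f(z)=\int\phi(z-\mu)\,dG(\mu),\qquad f_0(z)=\int_{\mu\le0}\phi(z-\mu)\,dG(\mu),\qquad q=f_0/f.$$
By the monotone likelihood ratio property, $q$ decreases strictly to zero. Since $V(c)/R(c)$ is the $f$-weighted average of $q$ over $(c,\infty)$, there is a unique $c^*$ with $V(c^*)=\tau R(c^*)$. Moreover, $q^*=q(c^*)$ lies in $(\tau,1)$, and $\Pi(G)=S(c^*)$. Set
$$\kappa=\pi\,g(0)\,\Phi(-c^*)\,\frac{1-q^*}{q^*-\tau}. \tag{A.1}$$

**Theorem 3.** *Let $G$ be fixed and regular.*

*(i) Suppose Assumptions 1–3 hold. If $p_0>0$, suppose also that $T(\log N)^2=o(N)$, and choose $\Delta=o(1/\ell)$ in (4). Then Algorithm 2 satisfies*
$$\mathcal Y\ge\Pi(G)-\frac{\kappa+o_P(1)}{\sqrt{\log N}}.$$

*(ii) Suppose that $\inf_\mu g(\mu)e^{\vartheta\mu^2/2}>0$ for some $\vartheta>0$. In the Gaussian design with distribution $G$, every procedure that controls the FDP on Gaussian designs satisfies*
$$\mathcal Y\le\Pi(G)-\frac{\kappa(1+\vartheta)^{-1/2}+o_P(1)}{\sqrt{\log N}}.$$

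If the tails of $g$ are heavier than every Gaussian tail, then $\vartheta$ is arbitrary and the two bounds coincide. In the example of Section 3, $\vartheta=1$ and $\kappa\approx0.79$. At $N=3{,}000$ the correction exceeds $\Pi(G)$ itself, so the expansion is not a numerical approximation at that size.

### A.3 Properties of the Test Statistics

Let $\mathbb E_*$ denote expectation conditional on $\alpha$ and the first two blocks. Put $\mu_i^*=\mathbb E_*z_i$ and $H^*=N^{-1}\sum_i\mathbb D_{\mu_i^*}$.

**Proposition 1.** *Under Assumptions 1–3, the following hold with probability tending to one.*

*(i) $|\mu_i^*-\mu_i|\le2|\mu_i|/\ell+\Delta$ for all $i$.*

*(ii) $H^*\in\widehat{\mathcal C}$.*

*(iii) For all $c\in\mathcal J$, and for both $I=\{i:\alpha_i\le0\}$ and its complement,*
$$\Big|\frac1N\sum_{i\in I}\big(1\{z_i>c\}-\Phi(\mu_i^*-c)\big)\Big|\le\frac1\ell .$$

## B Technical Proofs

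Throughout, $N$ is sufficiently large. The constant $C$ may change from line to line and may depend on an auxiliary constant $\gamma\in(0,1)$. In proving attainability, we work on the event in Proposition 1.

For a nonrandom function $\Psi$, write $\widehat\Psi(\omega)=\int\Psi(y)e^{-\iota\omega y}dy$. We use the Fejér function
$$F_B(y)=\Big(\frac{\sin(By/2)}{By/2}\Big)^2=\mathbb Ee^{\iota\xi y},$$
where $\xi$ has the triangular distribution on $[-B,B]$.

### B.1 Proof of Theorem 1

**Step 1. Validity.** By Proposition 1(i), every true null has $\mu_i^*\le\Delta$. Parts (ii) and (iii) then give, for all $c\in\mathcal J$,
$$\frac1N\sum_{\alpha_i\le0}1\{z_i>c\}\le\int_{\mu\le\Delta}\Phi(\mu-c)\,dH^*+\frac1\ell\le\widehat V(c)+\frac1\ell.$$
At the selected cutoff the right side is at most $\tau\widehat R(c)$, so $\mathrm{FDP}\le\tau$. This step and the next also apply when the level depends on $N$.

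**Step 2. A criterion for power.** Let $\Omega_1=\Omega-\log\ell$. Call $b$ *admissible* if it is entire of exponential type at most $\Omega_1$ and satisfies $1\{\mu\le\Delta\}\le b(\mu)\le2$ on the real line. Such a function obeys $|b(x+\iota y)|\le2e^{\Omega_1|y|}$ (Boas, 1954, Theorem 6.2.4).

Put $M_s(\mu)=\phi(\mu-s)b(\mu)$. Then $\|M_s\|_2\le C$. Shifting the contour by one unit gives $|\widehat M_s(\omega)|\le Ce^{\Omega_1-|\omega|}$. For $H\in\widehat{\mathcal C}$, Fourier inversion yields
$$\Big|\int M_s\,d(H-H^*)\Big|\le\frac1{2\pi}\int|\widehat M_s|\,|\varphi_H-\varphi_{H^*}|\le\frac C\ell+Ce^{\Omega_1-\Omega}\le\frac C\ell.$$
Here we used Cauchy–Schwarz and Plancherel's identity on $[-\Omega,\Omega]$.

Integrate over $s\in[c,\log\ell]$. For $\mu\le\Delta$, the omitted range $s>\log\ell$ contributes at most $\Phi(\Delta-\log\ell)\le1/\ell$ to $\Phi(\mu-c)$. Hence
$$\widehat V(c)\le\frac1N\sum_i\Phi(\mu_i^*-c)\,b(\mu_i^*)+\frac{C\log\ell}{\ell}.$$

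Now let $c=c_N\in\mathcal J$ be bounded and nonrandom. The function $|\mu|\phi(s\mu-c)$ is bounded over $\mu\in\mathbb R$ and $s\ge1/2$. Proposition 1(i) therefore implies
$$\max_i|\Phi(\mu_i^*-c)-\Phi(\mu_i-c)|\le\Delta+C/\ell=o(\ell^{-1/2}). \tag{B.1}$$
By independence, the average of a bounded function of the $\mu_i$ is within $O_P(N^{-1/2})$ of its $G$-integral. Together with Proposition 1(iii), these facts give
$$\widehat V(c)+\frac1\ell-\tau\widehat R(c)\le V(c)-\tau R(c)+\mathcal E+o_P(\ell^{-1/2}), \tag{B.2}$$
where
$$\mathcal E=\frac1N\sum_i\Phi(\mu_i^*-c)\big(b(\mu_i^*)-1\{\mu_i\le0\}\big).$$
If the left side of (B.2) is nonpositive, every fund with $z_i>c$ is selected. In that case
$$\mathcal Y\ge S(c)-o_P(\ell^{-1/2}). \tag{B.3}$$

**Step 3. Beurling's majorant.** There is an entire function $\chi$ of exponential type 1 such that $\chi(0)=1$ and
$$0\le\chi(x)-1\{x\le0\}\le\min\{1,4/x^2\},\qquad \int\big(\chi(x)-1\{x\le0\}\big)dx=\pi.$$
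It is a rescaling of Beurling's majorant of the sign function (Vaaler, 1985). Take the admissible function $b(\mu)=\chi(\Omega_1(\mu-\Delta))$, and define
$$e_N(x)=\sup\{\chi(y):|y-x|\le2|x|/\ell+2\Omega_1\Delta\}-1\{x\le0\}.$$
Since $\Omega_1\Delta\to0$, we have
$$0\le e_N(x)\le\frac C{1+x^2},\qquad e_N(x)\to\chi(x)-1\{x\le0\},\qquad e_N(0)\le C\Omega_1\Delta. \tag{B.4}$$
Proposition 1(i) and (B.1) give
$$\mathcal E\le\int\big(\Phi(\mu-c)+o(1)\big)e_N(\Omega_1\mu)\,dG(\mu)+O_P(N^{-1/2}), \tag{B.5}$$
with $o(1)$ uniform in $\mu$. For fixed $G$, the integral tends to zero by (B.4) and dominated convergence.

**Step 4. Choosing a cutoff.** The normal hazard $\mathfrak h(x)=\phi(x)/\Phi(-x)$ has a positive continuous derivative. Also $\partial_c\log\Phi(\mu-c)=-\mathfrak h(c-\mu)$. Thus, when $V$ and $S$ are positive, $V/S$ is strictly decreasing. If in addition $G((0,\delta))=0$, then
$$\frac d{dc}\log\frac{V(c)}{S(c)}\le\mathfrak h(c-\delta)-\mathfrak h(c). \tag{B.6}$$

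Fix $\gamma$. We may suppose that $\Pi(G)>4\gamma$, since otherwise $\mathcal Y\ge\Pi(G)-4\gamma$ trivially. Choose a feasible $c_0$ with $S(c_0)\ge\Pi(G)-\gamma$, and choose $M>0$ with $\Phi(-M)\le\tau\gamma$. Let $c_1$ be the point of $[-M,M]$ nearest to $c_0$.

If $c_0<-M$, then $c_1$ is feasible by monotonicity, and $S$ falls by at most $\gamma$. If $c_0>M$, then $S$ does not fall, and $V(M)\le\tau\gamma\le\tau R(M)$. So $c_1$ is always feasible. Let $c$ be the first grid point above $c_1+\gamma$. Because $|S'|\le1/2$,
$$c\text{ is bounded and feasible},\qquad S(c)\ge\Pi(G)-3\gamma\ge\gamma. \tag{B.7}$$

For fixed $G$, strict monotonicity shows that $\tau R(c)-V(c)$ has a positive limit. The same is immediate if $V\equiv0$. Steps 2 and 3 now give $\mathcal Y\ge\Pi(G)-3\gamma-o_P(1)$. Since $\gamma$ is arbitrary, the theorem follows. Q.E.D.

### B.2 Proof of Theorem 2

**Step 1. A majorant adapted to the gap.** Suppose that $\delta\sqrt\ell\to\infty$. Reducing $\delta$ enlarges the class, so we may take $\delta\le1$. True nulls have $\mu_i^*\le\Delta$, and skilled funds have $\mu_i^*\ge\delta'=(1-2/\ell)\delta-\Delta$. Put $d=(\delta'-\Delta)/2$ and $\Lambda=\Omega_1d$, so that $\Lambda\sim\delta\sqrt\ell/2$.

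The function
$$k(x)=\frac{\sin^2\big(\frac\Lambda2\sqrt{x^2-1}\big)}{x^2-1}$$
is entire of exponential type $\Lambda$, even, and nonnegative on the real line. The substitution $y=\sqrt{x^2-1}$ gives $\int_1^\infty k\le\pi\Lambda/4$. For $|x|\le\Lambda^{-1/2}$ we have $k(x)\ge\sinh^2((\Lambda-1)/2)$. Therefore
$$\eta:=\frac{\int_1^\infty k}{\int_{\mathbb R}k}\le C\Lambda^{3/2}e^{-\Lambda}.$$
Define
$$b(\mu)=\eta+\frac{1}{\int_{\mathbb R}k}\int_{(\mu-\Delta-d)/d}^\infty k(x)\,dx.$$
It lies in $[1,1+\eta]$ for $\mu\le\Delta$, is at most $2\eta$ for $\mu\ge\delta'$, and is admissible. Hence $\mathcal E\le2\eta$.

**Step 2. Attainability.** Use the cutoff in (B.7). In part (i), raising the level lowers the right side of (B.2) by at least $\gamma/(\delta\sqrt\ell)$. This dominates both $\eta$ and $o_P(\ell^{-1/2})$, so (B.3) applies. The level tends to $\tau$, so Step 1 of Section B.1 gives FDR control.

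In part (ii), integrating (B.6) from $c_1$ to $c$ gives
$$V(c)\le\frac{\tau}{1-\tau}\,e^{-\delta/C}S(c),$$
which also holds if $V\equiv0$. Hence $\tau R(c)-V(c)\ge\delta/C$. Since $A>1$, we have $\eta\le\ell^{-A/2+o(1)}=o(\delta)$. Again (B.3) applies. As $\gamma$ is arbitrary, the oracle is matched in both cases.

**Step 3. Reduction of Gaussian designs.** Let $z_i^0=T^{-1/2}\sum_t(r_{it}-\beta_i'v_t)$. These variables are i.i.d. with density $f=G*\phi$. The rest of the data consists of the factors and the time-demeaned errors. These are independent of $(\mu,z^0)$, and their law does not involve $G$.

Given the data, the indicators $1\{\mu_i\le0\}$ are thus independent with means $q(z_i^0)$. For any selected set $D$, Chebyshev's inequality gives
$$\mathcal F=\sum_{i\in D}q(z_i^0)+O_P(\sqrt N). \tag{B.8}$$

We mark the quantities belonging to a second distribution $G^\dagger$ with a dagger. If
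$$\int\frac{(f^\dagger-f)^2}{f}=o(1/N), \tag{B.9}$$
then the chi-squared divergence between the two samples tends to zero. The probabilities of any event determined by the data and the selection then differ by $o(1)$.

**Step 4. Two indistinguishable populations.** Fix $\gamma$, and let $a\to0$ with $a\sqrt\ell\ge1$. We construct $G$ and $G^\dagger$ with bounded variances and no mass in $(0,2a)$. They satisfy (B.9), have first absolute moments at most $Ca$, and obey
$$G((-\infty,0])=\tau-\frac1\ell,\qquad G^\dagger((-\infty,0])\ge\tau-\frac1\ell+\frac1Ce^{-(1+7\gamma)a\sqrt\ell}. \tag{B.10}$$

Set $B=\gamma\sqrt\ell$, $\Theta=(1+2\gamma)\sqrt\ell$ and $h=\pi/\Theta$. With $x(y)=\sqrt{a^2+y^2}$ and $w(y)=e^{-\gamma x(y)^2/2}/x(y)$, define the signed measure
$$\nu=h\sum_{j\in\mathbb Z}(-1)^jF_B(jh)\,w(jh)\big(\mathbb D_{a-x(jh)}-\mathbb D_{a+x(jh)}\big).$$
It has total mass zero and does not charge $(0,2a)$. Since $h\sum_jF_B(jh)\le h+8/B\le C/\sqrt\ell$,
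$$|\nu|(\mathbb R)\le C,\qquad \int|\mu|\,d|\nu|\le Ca,\qquad\int\mu^2d|\nu|\le C.$$
For a Schwartz function $\Psi$, Poisson summation gives
$$h\sum_j(-1)^jF_B(jh)\Psi(jh)=\sum_{j\text{ odd}}\mathbb E\,\widehat\Psi(j\Theta-\xi). \tag{B.11}$$

*(a) Mass on the null.* From $1/x=\sqrt{2/\pi}\int_0^\infty e^{-s^2x^2/2}ds$, we obtain
$$\widehat w(\omega)=2\int_0^\infty r^{-1/2}\exp\Big(-\frac{ra^2}2-\frac{\omega^2}{2r}\Big)ds>0,\qquad r=s^2+\gamma.$$
For $\omega\ge\gamma a$, restrict the integral to $\omega/a\le r\le(1+\gamma)\omega/a$ and use $2r^{-1/2}ds\ge dr/r$. This yields $\widehat w(\omega)\ge\log(1+\gamma)e^{-(1+\gamma)a\omega}$. Apply (B.11) to $w$ and keep only the term $j=1$. Since $\Theta-\xi\le(1+3\gamma)\sqrt\ell$,
$$\nu((-\infty,0])\ge\log(1+\gamma)\,e^{-(1+7\gamma)a\sqrt\ell}.$$

*(b) Effect on the data.* Put $p=1+\gamma$. The value $(\nu*\phi)(a+z)$ is the left side of (B.11) for
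$$\Psi_z(y)=-2\phi(z)\,e^{-px^2/2}\,\frac{\sinh(zx)}x,\qquad x^2=a^2+y^2.$$
This function is entire in $x^2$, and hence in $y$. For complex $y=y_1+\iota y_2$,
$$(\operatorname{Re}x)^2=\tfrac12\big(|x^2|+\operatorname{Re}x^2\big)\le y_1^2+a^2.$$
As $|\sinh(zx)/x|\le|z|e^{|z||\operatorname{Re}x|}$, it follows that
$$|\Psi_z(y)|\le2|z|\phi(z)\,e^{|z|(|y_1|+a)}\,e^{-p(y_1^2-y_2^2)/2}.$$
Shifting the contour to $y_2=-\omega/p$ gives
$$|\widehat\Psi_z(\omega)|\le C|z|e^{a|z|}\,e^{-\gamma z^2/(2p)}\,e^{-\omega^2/(2p)}.$$
Every frequency in (B.11) satisfies $|j\Theta-\xi|\ge|j|p\sqrt\ell$. Therefore
$$|(\nu*\phi)(a+z)|\le CN^{-p/2}|z|e^{a|z|}e^{-\gamma z^2/(2p)}. \tag{B.12}$$

*(c) The pair.* Let $U$ be the distribution $\mathcal N(a,1/\gamma)$ conditioned to avoid $(0,2a)$. Under the unconditioned normal prior, the posterior probability of that interval is at most $Ca$ for every observation. Hence $(U*\phi)(a+z)\ge e^{-\gamma z^2/(2p)}/C$.

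Choose a constant $\theta>0$ with $\theta|\nu|(\mathbb R)\le\min\{\tau,1-\tau\}/2$, and set
$$G=\theta|\nu|+\ell^{-1}U+s_0\mathbb D_0+s_1\mathbb D_{2a},\qquad G^\dagger=G+\theta\nu.$$
The weights $s_0,s_1\ge0$ are chosen to give $G$ total mass one and null mass $\tau-1/\ell$. Both measures are then probability distributions with the stated moments, and (a) gives (B.10). By (B.12) and $f\ge\ell^{-1}U*\phi$, the integral in (B.9) is at most $C\ell N^{-1-\gamma}$.

**Step 5. Impossibility.** Write $\pi_0$ and $\pi_0^\dagger$ for the null masses in (B.10). The bound $\|\phi(\cdot-\mu)-\phi\|_1\le|\mu|$ gives
$$\int|q-\pi_0|f\le\|f_0-\pi_0\phi\|_1+\|f-\phi\|_1\le Ca,$$
and likewise for $G^\dagger$. By (B.8), every procedure therefore satisfies
$$\frac{\mathcal F}N=\pi_0\frac{\mathcal R}N+O_P(a)\ \text{ under }G,\qquad \frac{\mathcal F}N=\pi_0^\dagger\frac{\mathcal R}N+O_P(a)\ \text{ under }G^\dagger. \tag{B.13}$$
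Under $G$ every cutoff is feasible, so $\Pi(G)=1-\tau+1/\ell$. Selecting every fund gives $\mathrm{FDP}=\tau-1/\ell+O_P(N^{-1/2})$.

For part (iii), take $a=\delta/2$ and choose $\gamma$ with $(1+7\gamma)A<1$. Then
$$\pi_0^\dagger-\tau\ge C^{-1}\ell^{-(1+7\gamma)A/2}-\ell^{-1},$$
which is of larger order than $a$. By (B.13), FDP control under $G^\dagger$ forces $\mathcal R/N=o_P(1)$. By (B.9), the same holds under $G$.

For necessity in part (i), suppose that $\delta\sqrt\ell\le2C_0$ along a subsequence, where $C_0\ge1$. Take $a=C_0/\sqrt\ell$. Both populations then belong to $\mathcal M(\delta)$ along that subsequence, and $\liminf\pi_0^\dagger>\tau$. By (B.13), matching the oracle under $G$ forces $\mathcal R/N\to1$ in probability. The same then holds under $G^\dagger$, where $\mathrm{FDP}=\pi_0^\dagger+o_P(1)$. So the FDR is not controlled. Q.E.D.

### B.3 Proof of Theorem 3

**Step 1. Attainability.** Use Beurling's majorant with any cutoffs $c\to c^*$. In (B.5), a possible atom at zero contributes $O(p_0\Omega_1\Delta)=o(\ell^{-1/2})$. For the density, substitute $x=\Omega_1\mu$ and apply dominated convergence using (B.4). This gives
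$$\mathcal E\le\frac{\pi g(0)\Phi(-c^*)+o_P(1)}{\sqrt\ell}.$$
We also have
$$(\tau R-V)'(c^*)=f(c^*)(q^*-\tau),\qquad S'(c^*)=-f(c^*)(1-q^*).$$
Let $c$ be the first grid point above
$$c^*+\frac{(1+\gamma)\pi g(0)\Phi(-c^*)}{f(c^*)(q^*-\tau)\sqrt\ell}.$$
The right side of (B.2) is then negative with probability tending to one. By (B.3), $\mathcal Y\ge\Pi(G)-((1+\gamma)\kappa+o_P(1))/\sqrt\ell$. Since $\gamma$ is arbitrary, part (i) follows.

**Step 2. Moving alphas to a lattice.** Fix $\gamma$, and put
$$k(\mu)=(1-\gamma)g(0)\,e^{-\vartheta\mu^2/2}F_B(\mu).$$
For a sufficiently large constant $B$, we have $k\le g$ everywhere. Near zero this follows from continuity. Elsewhere it follows from the tail condition and $F_B(\mu)\le4/(B\mu)^2$.

Let $p=1+\vartheta$, $\Theta=B+\sqrt{(1+\gamma)p\ell}$ and $h=2\pi/\Theta$. Define
$$\nu=h\sum_{j\in\mathbb Z}k(jh)\mathbb D_{jh}-k(\mu)d\mu,\qquad G^\dagger=\frac{G+\nu}{1+\nu(\mathbb R)}.$$
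Poisson summation gives
$$(\nu*\phi)(z)=\sum_{j\ne0}\int k(\mu)\phi(z-\mu)e^{-\iota j\Theta\mu}d\mu.$$
A Gaussian integral shows that
$$\Big|\int e^{-\vartheta\mu^2/2}\phi(z-\mu)e^{-\iota\omega\mu}d\mu\Big|=p^{-1/2}e^{-\vartheta z^2/(2p)}e^{-\omega^2/(2p)}.$$
At $\omega=0$, this identity and the tail condition give $f(z)\ge e^{-\vartheta z^2/(2p)}/C$. Applying it at $\omega=j\Theta-\xi$ then gives $|\nu*\phi|\le CN^{-(1+\gamma)/2}f$. Integration bounds $|\nu(\mathbb R)|$ by $CN^{-(1+\gamma)/2}$. Thus $G^\dagger$ is a probability distribution with bounded variance, and
$$\sup_z|f^\dagger(z)/f(z)-1|\le CN^{-(1+\gamma)/2}.$$
In particular, (B.9) holds.

Let $\Psi_z(\mu)=k(\mu)\phi(z-\mu)$. The trapezoid rule gives
$$\Big|h\sum_{j\le0}\Psi_z(jh)-\int_{-\infty}^0\Psi_z-\frac h2\Psi_z(0)\Big|\le\frac{h^2}8\int|\Psi_z''|.$$
The integral on the right is integrable in $z$. Consequently,
$$q^\dagger f=f_0+\frac h2k(0)\phi+O(h^2)\quad\text{in }L^1(dz). \tag{B.14}$$

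**Step 3. The loss of yield.** Under $G^\dagger$, FDP control and (B.8) imply that
$$\sum_{i\in D}\big(q^\dagger(z_i^0)-\tau\big)\le N^{2/3}$$
with probability tending to one. By (B.9), this also holds under $G$. Put $\zeta=(1-q^*)/(q^*-\tau)$. Applying (B.8) under $G$ gives
$$\mathcal Y\le\frac1N\sum_{i=1}^N\Big[1-q(z_i^0)-\zeta\big(q^\dagger(z_i^0)-\tau\big)\Big]_++O_P(N^{-1/3}).$$
The summands are bounded and i.i.d. By (B.14), their mean is
$$\int\Big[J-\frac{\zeta hk(0)}2\phi\Big]_++O(h^2),\qquad J=\{1-q-\zeta(q-\tau)\}f=(1+\zeta)(q^*-q)f.$$
The function $J$ is negative below $c^*$ and positive above it, and $\int J_+=\Pi(G)$. By dominated convergence, the mean equals
$$\Pi(G)-\frac{\zeta hk(0)}2\Phi(-c^*)+o(h)=\Pi(G)-\frac{(1-\gamma)\kappa+o(1)}{\sqrt{(1+\gamma)(1+\vartheta)\ell}}.$$
Since $\gamma$ is arbitrary, part (ii) follows. Q.E.D.

### B.4 Proof of Proposition 1

We use two published inequalities. The first is Lemma 8 of Chernozhukov, Chetverikov and Kato (2015). For independent random vectors $\xi_t\in\mathbb R^p$ with $p\ge2$,
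$$\mathbb E\max_j\Big|\sum_t(\xi_{tj}-\mathbb E\xi_{tj})\Big|\le C\Big(\max_j\sum_t\mathbb E\xi_{tj}^2\Big)^{1/2}\sqrt{\log p}+C\Big(\mathbb E\max_{t,j}\xi_{tj}^2\Big)^{1/2}\log p. \tag{B.15}$$

The second is the Berry–Esseen bound of Bentkus (2003). For i.i.d. centered vectors of fixed dimension with identity covariance, the law of $n^{-1/2}\sum_t\xi_t$ differs from the standard normal law by at most $C\mathbb E\|\xi_t\|^3/\sqrt n$ on every convex set.

**Step 1. The factor portfolios.** Let $Z$ be the doubly demeaned return matrix of block 1. Let $\mathbf v$ and $\mathbf u$ be the time-demeaned factor and error matrices. Then
$$Z=(\mathrm I_N-1_N1_N'/N)(\beta\mathbf v+\mathbf u),$$
which does not involve $\alpha$. In operator norm,
$$\mathbb E\|\mathbf u\|^4\le\sum_{s,t\le T_0}\mathbb E(u_s'u_t)^2\le C(T_0N^2+T_0^2N),$$
so $\|\mathbf u\|=o_P(\sqrt{NT_0})$. Also $\mathbf v\mathbf v'/T_0-\Sigma_f=o_P(1)$.

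By Weyl's inequality, with probability tending to one the $K$th singular value of $Z$, and hence of $P'Z$, is at least $\sqrt{NT_0}/C$. In that case $P'1_N=0$, and $P'Z=\sqrt N\,\Gamma\mathbf v+P'\mathbf u$ with $\Gamma=P'\beta/\sqrt N$. It follows that $\|\Gamma^{-1}\|=O_P(1)$. Since $P$ is independent of $\alpha$, the common mean and bounded variances give $\|P'\alpha\|=O_P(1)$.

The statistics in (3) are invariant to invertible linear transformations of $x_t$. We may therefore replace $x_t$ by $\Gamma^{-1}x_t$ and write
$$x_t=\lambda+v_t+e_t,\qquad e_t=\Gamma^{-1}P'(\alpha+u_t)/\sqrt N.$$
Condition on $\alpha$ and block 1, on an event where $\|\Gamma^{-1}\|+\|P'\alpha\|\le C$. This event has probability arbitrarily close to one. Later observations are then i.i.d., and $\|e_t\|_{L^8}\le CN^{-1/2}$.

**Step 2. The regressions.** Write $r_{it}=X_t'\theta_i+\varepsilon_{it}$, where $\theta_i=(\alpha_i,\beta_i')'$ and $\varepsilon_{it}=u_{it}-\beta_i'e_t$. Let $Q$ be the conditional mean of $X_tX_t'$, and let $b_i$ be that of $X_t\varepsilon_{it}$. Then $\max_i\|b_i\|\le CN^{-1/2}$ and $\tilde Q-Q=O_P(T_0^{-1/2})$.

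Put $X_t^0=(1,(\lambda+v_t)')'$ and $Q_0=\mathbb EX_t^0X_t^{0\prime}$. The matrix $Q_0$ has a bounded inverse, and $Q-Q_0=O(N^{-1/2})$. The variable $m_t$ is linear in $X_t^0$, and $\mathbb Em_tX_t^0=(1,0,\dots,0)'$. Hence $m_t=w_0'X_t^0$ with $w_0=Q_0^{-1}(1,0,\dots,0)'$, and $\tilde w-w_0=O_P(T_0^{-1/2})$.

Apply (B.15) in block 2 to the monomials of degree at most four in $(X_t,\varepsilon_{it})$, for each $i$. There are $O(N)$ of them. Their second moments are bounded, and their expected squared maximum is at most $CT$. Their sample averages therefore differ from their conditional means by
$$O_P\big(\sqrt{\ell/T_0}+\sqrt T\,\ell/T_0\big)=O_P(\ell^2/\sqrt T)=O_P(\ell^{-4}),$$
uniformly. Replacing $(X_t,\varepsilon_{it})$ by $(X_t^0,u_{it})$ changes those means by $O(N^{-1/2})$.

Now $\tilde\theta_i-\theta_i=\tilde Q^{-1}T_0^{-1}\sum_tX_t\varepsilon_{it}$. Moreover, $\tilde\sigma_i^2$ is a polynomial in $\tilde w$, $\tilde\theta_i-\theta_i$ and the sample averages just considered. Thus
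$$\max_i\|\tilde\theta_i-\theta_i\|+\max_i|\tilde\sigma_i^2-\sigma_i^2|=O_P(\ell^{-4}).$$
For $t$ in block 3, Hölder's inequality then gives
$$\max_i\big(\mathbb E_*|\psi_{it}-m_tu_{it}/\sigma_i|^4\big)^{1/4}=O_P(\ell^{-4}). \tag{B.16}$$

**Step 3. Part (i).** Put $d_i=\mathbb E_*\psi_{it}$. Since $\tilde\alpha_i-\alpha_i=\tilde w'\tilde Q(\tilde\theta_i-\theta_i)$,
$$\tilde\alpha_i+\tilde\sigma_id_i-\alpha_i=\tilde w'(\tilde Q-Q)(\tilde\theta_i-\theta_i)+\tilde w'b_i.$$
Multiplying by $\sqrt n/\tilde\sigma_i$ gives, uniformly in $i$,
$$\mu_i^*=\sqrt{\frac nT}\,\frac{\sigma_i}{\tilde\sigma_i}\,\mu_i+O_P\big(\ell^{-7/2}+\sqrt{T/N}\big).$$
The coefficient of $\mu_i$ is $1-(1+o_P(1))/\ell$, and the remainder is $o_P(\Delta)$. This proves (i).

**Step 4. Part (ii).** Let $\rho_{ij}=\mathbb E(m_t^2u_{it}u_{jt})/(\sigma_i\sigma_j)$. Then $|\rho_{ij}|\le1$, and Assumptions 1–3 give $\max_i\sum_j|\rho_{ij}|\le C$. Let $s_{ij}$ be the conditional covariance of $\psi_{it}$ and $\psi_{jt}$. By (B.16), we may work on an event, of probability arbitrarily close to one, on which
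$$\max_i|d_i|+\max_{i,j}|s_{ij}-\rho_{ij}|\le C\ell^{-4},\qquad\max_i\mathbb E_*\psi_{it}^4\le C.$$

Fix $|\omega|\le\Omega$, and let $W_i$ be the $i$th summand of $\widehat\varphi(\omega)$. Independence over time gives
$$\mathbb E_*W_i=e^{\iota\omega\tilde\mu_i}\big(1+\iota\omega d_i/\sqrt n\big)^n=e^{\iota\omega\mu_i^*}+O(\omega^2d_i^2).$$
Put $L=(1+\iota\omega d_i/\sqrt n)(1-\iota\omega d_j/\sqrt n)$, so that $1\le|L|^n\le2$. Independence over time also gives
$$|\operatorname{Cov}_*(W_i,W_j)|=\big|(L+\omega^2s_{ij}/n)^n-L^n\big|\le2\big(e^{\omega^2|s_{ij}|}-1\big)\le C\big(|\rho_{ij}|e^{\Omega^2}+\ell^{-3}\big).$$
The last step uses $e^{\omega^2|\rho|}-1\le|\rho|e^{\omega^2}$ for $|\rho|\le1$. Since $e^{\Omega^2}/N=e^{1-2\sqrt\ell}$, summing over $i,j$ and integrating over $\omega$ gives
$$\mathbb E_*\int_{-\Omega}^\Omega|\widehat\varphi-\varphi_{H^*}|^2\le C\sqrt\ell\,\big(e^{-2\sqrt\ell}+\ell^{-3}\big)=o(\ell^{-2}).$$
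Markov's inequality proves (ii).

**Step 5. Part (iii).** On the same event, the Berry–Esseen bound gives
$$|\mathbb P_*(z_i>c)-\Phi(\mu_i^*-c)|\le C\ell^{-4},$$
uniformly in $i$ and $c$.

If $|\rho_{ij}|\le1/2$, apply the bound in dimension two. The approximating normal law is within $C(|\rho_{ij}|+\ell^{-4})$ in total variation of the normal law with the same mean and identity covariance. Hence
$$\big|\operatorname{Cov}_*\big(1\{z_i>c\},1\{z_j>c\}\big)\big|\le C\big(|\rho_{ij}|+\ell^{-4}\big).$$
This inequality is trivial when $|\rho_{ij}|>1/2$.

Each average in (iii) thus has conditional bias and variance at most $C\ell^{-4}$. There are $O(\ell\log\ell)$ such averages. By Chebyshev's inequality, the probability that any of them exceeds $1/\ell$ in absolute value is $O(\log\ell/\ell)$. This proves (iii). Q.E.D.
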